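# On the Cost of a Single Fence in Obstruction-Free Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A lock-based software transactional memory (STM) can run a transaction using reads, writes and a single read-after-write (RAW) pattern, i.e., a single store-load fence. Can an obstruction-free STM do the same, and at what cost?

Consider a strictly serializable obstruction-free STM for $N\ge3$ processes whose uncontended transactions use only reads, writes and at most one RAW. We show that it needs $N(N+1)/2$ base objects, and $N+1$ writes in some uncontended transaction that updates one data item. This holds whatever primitives it uses under contention. An opaque STM built from unbounded registers meets both bounds exactly. With two RAWs, $N$ registers and two writes suffice.

The same guarantee can be extended to all step contention-free transactions under strict serializability. For $N\ge4$, it cannot be so extended under opacity, with any amount of memory. Finally, under disjoint-access parallelism and with sufficiently many data items, the guarantee for uncontended transactions forces $m(N-1)$ writes in some transaction on at most $m$ items. We achieve $mN+2$ writes, using compare-and-swap only under contention.

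## 1 Introduction

Processors may let a read overtake an earlier write. An algorithm that depends on the order of a *read-after-write* (RAW) pattern must therefore issue a fence. The alternative is an *atomic write-after-read* (AWAR), such as compare-and-swap (CAS). Both are expensive, and many concurrent objects need one or the other [3].

Kuznetsov and Ravi [13] used these patterns to measure the cost of software transactional memory (STM). They proved that even a single-lock STM needs one pattern in an uncontended transaction that reads and writes. They matched this with a progressive STM that uses reads, writes and one RAW per transaction. It has $N+1$ registers per transactional object (*t-object*) and performs three writes per updated t-object.

In that STM, a process that stalls while committing can make conflicting transactions abort forever. An *obstruction-free* STM excludes this: a transaction that runs alone must commit, wherever the other processes have stopped. The first open question of [13] is whether obstruction-freedom raises the RAW/AWAR complexity. The same authors later proved a linear lower bound for opaque obstruction-free STMs that satisfy a strong form of disjoint-access parallelism [14]. Their bound does not cover general STMs, nor transactions that run without contention.

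If atomic instructions may be used freely, an STM can keep its whole state in one base object and commit with one CAS. We therefore ask whether obstruction-freedom is compatible with what the STM of [13] achieves. Call a transaction *cheap* if it uses only reads and writes and incurs at most one RAW.

We show that uncontended transactions can be cheap, and we determine the price exactly. For $N\ge3$ processes, a strictly serializable obstruction-free STM with this property needs $N(N+1)/2$ base objects, even for a single t-object. Some uncontended transaction that updates this t-object performs at least $N+1$ writes. The bounds allow base objects of any size and arbitrary primitives under contention. An opaque STM built from unbounded registers attains both.

In contrast, two RAWs allow an opaque obstruction-free STM with $N$ registers and two writes per step contention-free transaction. So for obstruction-free read/write STMs, the lower bound of [13] improves from one RAW to two exactly when fewer than $N(N+1)/2$ registers are available.

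We next consider transactions that run alone while others are stalled. Under strict serializability, all of these can be cheap, at the same price. Under opacity, for $N\ge4$, this is impossible. This exhibits a benefit of relaxing opacity, about which [13] also asks.

Finally, we consider STMs that are disjoint-access parallel in the weak sense of [5, 13]. Here the price is paid per t-object. If uncontended transactions are cheap and there are at least $m^3N^2$ t-objects, then some uncontended transaction on at most $m$ of them performs at least $m(N-1)$ writes. We give an opaque implementation that performs $mN+2$ writes and uses CAS only under contention.

Section 2 gives the model and Section 3 the complexity measure. Section 4 establishes the cost of cheap uncontended transactions. Section 5 separates opacity from strict serializability, and Section 6 treats disjoint-access parallelism. Section 7 discusses related work and Section 8 concludes. The implementations are specified and proved correct in the Appendix.

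## 2 Model

We follow [13] and recall what we need.

**Transactions.** A transaction $T_k$ issues the *tm-operations* $\mathit{read}_k(X)$ and $\mathit{write}_k(X,v)$, and ends with $\mathit{tryC}_k$ or $\mathit{tryA}_k$. It *commits* if $\mathit{tryC}_k$ returns $C_k$. It is *forcefully aborted* if an operation other than $\mathit{tryA}_k$ returns $A_k$. Its read set and write set are $\mathit{Rset}(T_k)$ and $\mathit{Wset}(T_k)$, and their union is its data set $\mathit{Dset}(T_k)$. It is *updating* if its write set is non-empty.

As in [13], transactions first read distinct t-objects and then write distinct t-objects. T-objects hold natural numbers and are initialized to $0$ by a fictitious committed transaction $T_0$.

**Implementations.** There are $N\ge3$ deterministic asynchronous processes $p_1,\dots,p_N$. An event is an invocation or response of a tm-operation, a read or write of one base object, or an *atomic section*. Atomic sections model stronger primitives, such as CAS. A base object that is only read and written is a *register*. The *memory state* consists of the values of all base objects. We write $E|p$ for the events of process $p$ in execution $E$.

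**Correctness.** A total order on transactions is *legal* if every successful read of a t-object returns the value written to it by the last preceding committed transaction that writes it. A transaction with a pending $\mathit{tryC}$ may be counted as committed.

An STM is *strictly serializable* if, in every finite execution, the committed transactions have a legal order that respects real-time precedence.

An STM is *opaque* if, in every finite execution, the tm-operations can be linearized within their intervals (pending ones being completed or dropped) so that *all* transactions have a legal order with the following properties:

1. If $T_k$ completes before $T_l$ starts in the linearization, then $T_k$ comes before $T_l$.
2. If a successful $\mathit{read}_k(X)$ is linearized before the $\mathit{tryC}$ of another transaction $T_l$ that writes $X$ and commits, then $T_k$ comes before $T_l$. This is the *deferred-update order* of [13].

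Our lower bounds use only legality, mostly through the following observation.

> (∗) Suppose that every committed transaction other than $T_0$ reads $X$ and writes a nonzero value to $X$. Then, in a legal order, the first of them reads $0$, and each of the others reads the value written by the previous one. In particular, only one of them reads $0$.

**Liveness and progress.** A transaction is *uncontended* if it is concurrent with no other transaction. It is *step contention-free* if no other process takes a step between its first and last events. An uncontended transaction is step contention-free, but a step contention-free one may be concurrent with stalled transactions.

An STM is *obstruction-free* [10, 14] if a process that runs alone from any reachable configuration completes its current tm-operation, and no step contention-free transaction is forcefully aborted.

**Disjoint-access parallelism (DAP).** The *conflict graph* of an execution interval has the t-objects as vertices. Two t-objects are adjacent if both are in the data set of a transaction that overlaps the interval. Transactions $T$ and $T'$ are *disjoint-access* if no path, even of length zero, joins their data sets in the conflict graph of the smallest interval containing both.

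Two events *contend* if they access the same base object and at least one may modify it. An STM is *DAP* [5, 13] if disjoint-access transactions are never simultaneously about to perform contending events. We assume DAP only in Section 6.

## 3 RAW/AWAR complexity

A process performs a *RAW* if it writes a base object $x$ and later reads a base object $y\ne x$, without writing $y$ in between [3]. Two RAWs are *non-overlapping* if the read of one precedes the write of the other.

A fragment *incurs $k$ RAWs* if $k$ is the largest number of pairwise non-overlapping RAWs in it. Thus a series of writes followed by a series of reads, called a multi-RAW in [13], counts once. As in [3, 13], the order between two writes is not charged.

**Definition 1.** An execution fragment of one process is *cheap* if it contains no atomic section and incurs at most one RAW. A transaction is cheap if its sequence of events is.

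A fragment of one process with no atomic section is *blind* if it is empty, or if it starts with a write and each of its reads accesses the object of the latest preceding write.

When a blind fragment runs without interruption, its process reads only values that it has just written. The fragment can therefore be run from any memory state, provided that its process is in the appropriate local state. Cutting a blind fragment before each write splits it into *blocks*. Each block is blind and contains one write.

**Lemma 2.** *Let $\pi$ be a cheap fragment.*

1. *If $\pi$ has no RAW, then $\pi=\alpha\beta$, where $\alpha$ has no write and $\beta$ is blind.*
2. *In general, $\pi=\alpha\beta\gamma\delta$, where $\alpha$ and $\gamma$ have no write and $\beta$ and $\delta$ are blind.*

**Proof.** (1) Cut $\pi$ before its first write, if there is one. A later read of any object other than the one last written would form a RAW with that last write.

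(2) Cut $\pi$ after its longest RAW-free prefix. If the remainder is non-empty, it begins with the read of a RAW. A RAW inside the remainder would not overlap this one, so the remainder is RAW-free. Apply (1) to both parts. ∎

We call $\beta$ the *doorway* of $\pi$.

## 4 Space and write cost of a single RAW

### 4.1 The lower bound

Suppose that a process has run alone up to the end of $\gamma$. Its remaining steps are blind, so nothing can prevent it from committing. Yet it has written nothing since its doorway. Another process that must make progress therefore has to learn, from the doorways alone, which transaction came first.

Formally, a *race on $X$* is a family of transactions $T_1,\dots,T_N$ such that:

- $T_i$ is run by $p_i$, reads $X$, writes $i$ to $X$ and invokes $\mathit{tryC}$. It may also access other t-objects.
- The solo execution $\pi_i$ of $T_i$ from the initial configuration is cheap.

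Fix a race in a strictly serializable obstruction-free STM. In $\pi_i$, transaction $T_i$ reads $0$ from $X$ and commits. Write $\pi_i=\alpha_i\beta_i\gamma_i\delta_i$ as in Lemma 2. Then $\alpha=\alpha_1\cdots\alpha_N$ is an execution that leaves the memory unchanged.

We say that an execution $E$ is *won by $i$* if $E|p_k$ is a prefix of $\pi_k$ for every $k$, and $E|p_i=\alpha_i\beta_i\gamma_i$.

**Lemma 3.** *Let $E$ be won by $i$ and $E'$ by $j\ne i$. If $E|p_r=E'|p_r$ for some $r\notin\{i,j\}$, then $E$ and $E'$ end in different memory states.*

**Proof.** Suppose that the memory states are equal. After $E$, let $p_r$ run alone until $T_r$ is complete. If $T_r$ aborts, let $p_r$ run a new transaction that reads $X$, writes $N+1$ to $X$ and invokes $\mathit{tryC}$. The new transaction is step contention-free, so it commits. Let $\rho$ be this fragment and $U$ the committed transaction of $p_r$. The fragment $\rho$ can also follow $E'$.

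Since $\delta_i$ is blind, $E\rho\delta_i$ is an execution. In it, $T_i$ reads $0$ and commits. Any $T_k$ with $k\notin\{i,r\}$ that has invoked $\mathit{tryC}$ has also read $0$, so by (∗) it cannot be counted as committed. Hence the committed transactions are $T_i$ and $U$, and $U$ reads $i$.

The same argument applied to $E'\rho\delta_j$ shows that $U$ reads $j$, a contradiction. ∎

The *type* of a base object $b$ is the set $\{k:\beta_k\text{ writes }b\}$. The next lemma adapts Herlihy's argument for atomic multiple assignment [11], with doorways in place of assignments.

**Lemma 4.** *For all $i\neq j$, there is a base object of type $\{i,j\}$ and a base object of type $\{i\}$.*

**Proof.** Let $\sigma$ be the concatenation of the doorways $\beta_k$ with $k\notin\{i,j\}$, and consider

$$E=\alpha\,\beta_i\gamma_i\,\beta_j\,\sigma,\qquad E'=\alpha\,\beta_j\gamma_j\,\beta_i\,\sigma,\qquad E''=\alpha\,\beta_j\gamma_j\,\sigma .$$

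These are executions, because doorways are blind and each $\gamma$ starts in the same memory state as in the corresponding solo execution. The first is won by $i$ and the other two by $j$. Since $N\ge3$, there is a process $p_r$ with $r\notin\{i,j\}$, and it performs $\alpha_r\beta_r$ in all three.

The memory states after $E$ and $E'$ can differ only on objects of type $\{i,j\}$. Those after $E$ and $E''$ can differ only on objects of type $\{i\}$. By Lemma 3, both pairs of states do differ. ∎

**Theorem 5.** *Let $M$ be a strictly serializable obstruction-free STM for $N\ge3$ processes in which every uncontended transaction is cheap. Then $M$ uses at least $N(N+1)/2$ base objects. Moreover, every process has an uncontended transaction on a single t-object that performs at least $N+1$ writes.*

**Proof.** Take the race in which every transaction accesses only $X$. Lemma 4 gives $\binom N2+N$ objects of distinct types, which is the first claim. It also shows that each $\beta_j$ writes at least $N$ objects.

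Suppose that $\beta_j$ contains exactly $N$ writes. Then one of them is to an object of type $\{j\}$ and, for each $i\neq j$, one is to an object of type $\{i,j\}$. Write $\beta_j=w\beta'_j$, where $w$ is the first block. In each case below we choose some $i\ne j$ and define $\sigma$ and $E'=\alpha\beta_j\gamma_j\beta_i\sigma$ as in Lemma 4.

1. *The block $w$ writes the object of type $\{j\}$.* Take any $i\ne j$, and let $F=\alpha\,\beta_i\gamma_i\,w\,\sigma$. In $E'$, all writes of $\beta'_j$ are overwritten by $\beta_i\sigma$. No other doorway writes the object of $w$. So $F$ and $E'$ end in the same memory state.

2. *The block $w$ writes an object of type $\{i,j\}$.* Let $F=\alpha\,w\,\beta_i\gamma_i\,\beta'_j\,\sigma$. This is an execution, since $\beta_i$ overwrites $w$ before $\gamma_i$ starts. The fragments $\beta'_j$ and $\beta_i$ write disjoint sets of objects. So again $F$ and $E'$ end in the same memory state.

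In both cases $F$ is won by $i$, $E'$ is won by $j$, and every other process takes the same steps in the two executions. This contradicts Lemma 3. ∎

Only the $N$ solo executions $\pi_i$ were required to be cheap. The fragment $\rho$ of Lemma 3 may use any primitives and any number of RAWs.

### 4.2 Matching implementations

Lemma 4 suggests a layout with one register per process and one per pair of processes. The difficulty is that a doorway is not atomic. Doorways may interleave so that the pair registers describe a cyclic order, and a process may stall halfway through its doorway.

Our implementation maintains a log of commit requests. A process proposes an extension of the log by writing it to its own register. It then writes its identifier to its $N-1$ pair registers, marks the proposal as *closed*, and checks for competitors.

If it finds none, every competitor that later closes a proposal must first overwrite the register that the two share. A third process can thus identify the successful proposal among the closed ones. A cyclic order does no harm: a successful proposal is never part of a cycle, and if no proposal succeeded, any of them may be extended.

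**Theorem 6.** *For every $N\ge3$ and any number of t-objects, the following obstruction-free STMs can be built from $N(N+1)/2$ unbounded registers.*

1. *An opaque STM in which every uncontended transaction is cheap and performs at most $N+1$ writes, and every step contention-free transaction incurs at most two RAWs.*
2. *A strictly serializable STM in which every step contention-free transaction is cheap and performs at most $N+1$ writes.*

The proof is in Appendix A.2. The same bounds hold for consensus, which needs only $N$ registers when RAWs are not restricted (see [8]).

**Corollary 7.** *For $N\ge3$, exactly $N(N+1)/2$ registers are necessary and sufficient for obstruction-free consensus on at least $N$ values in which solo executions from initial configurations are cheap.*

**Proof.** Give $p_i$ the input $i$, so that it decides $i$ in its solo execution $\pi_i$. Lemma 3 still holds, because the value that $p_r$ decides when running alone would have to equal both $i$ and $j$. Lemma 4 then gives the lower bound. For the upper bound, each process appends its identifier and input to the log of Appendix A.2 and decides the input in the first entry. ∎

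## 5 RAW cost of opacity

In the second STM of Theorem 6, a transaction may read a value written by a stalled transaction whose fate is still open. Opacity forbids this. We show that settling that fate costs a RAW in addition to the one needed to commit.

**Theorem 8.** *Every opaque obstruction-free STM for $N\ge4$ processes has a step contention-free transaction on a single t-object that is not cheap.*

**Proof.** Suppose that all such transactions are cheap. For $i=1,\dots,4$, let $T_i$ be the transaction of $p_i$ that reads $X$, writes $i$ to $X$ and invokes $\mathit{tryC}$. Decompose the solo executions $\pi_1$ and $\pi_2$ as in Section 4. Transactions $T_3$ and $T_4$ serve as observers. Below, $\{r,r'\}=\{3,4\}$.

Let $D$ be any execution that consists of a prefix of $\pi_1$ interleaved with a prefix of $\pi_2$. Run alone after $D$, the transaction $T_r$ commits. Write its events as $\rho\kappa$, where $\rho$ is its complete tm-read, and let $v_r(D)$ be the value returned. Both $\rho\kappa$ and $v_r(D)$ depend only on the memory state after $D$. By opacity, $v_r(D)\in\{0,1,2\}$.

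*The fragment $\rho$ has no RAW.* Since $\rho\kappa$ is cheap, it suffices to show that $\kappa$ has a RAW. Otherwise Lemma 2 gives $\kappa=\kappa^0\kappa^1$, where $\kappa^0$ has no write and $\kappa^1$ is blind.

Let $\tau$ be the solo execution of $T_{r'}$ after $D\rho$. In it, $T_{r'}$ commits, and it does not read $r$, because $T_r$ has not yet invoked its write. Now $D\rho\,\kappa^0\tau\,\kappa^1$ is an execution in which both observers commit and neither reads the other's value.

If $T_1$ or $T_2$ is counted as committed, it has read $0$ and so comes first. By (∗), the later observer must then read the value of the earlier one, a contradiction. Hence $\rho$ has no RAW, and $\rho=\rho^0\rho^1$, where $\rho^0$ has no write and $\rho^1$ is blind.

*Moving one doorway across the other.* Let $w_1,\dots,w_h$ be the blocks of $\beta_2$, and define

$$D_t=\alpha_1\alpha_2\,w_1\cdots w_t\,\beta_1\qquad(0\le t\le h).$$

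The execution $D_0$ ends in the same memory state as $D_0\gamma_1$. Extend the latter by the solo execution of $T_r$ and then by $\delta_1$. Both $T_1$ and $T_r$ commit, so (∗) gives $v_r(D_0)=1$.

Likewise, $D_h$ ends in the same memory state as $\alpha_1\alpha_2\beta_2\gamma_2\beta_1$. Extending the latter by $T_r$ and then by $\delta_2$ gives $v_r(D_h)=2$.

We obtain a contradiction by proving that $v_3(D_t)=v_4(D_t)=1$ for every $t$. This holds for $t=0$. Assume it for some $t<h$, and consider two cases.

1. *The object of $w_{t+1}$ is written in $\beta_1$.* Then $D_t$ and $D_{t+1}$ end in the same memory state, and the claim follows.

2. *It is not.* Let $\rho^0\rho^1$ be the tm-read of $T_r$ after $D_t$, which returns $1$. The execution $D_t\,\rho^0w_{t+1}$ ends in the same memory state as $D_{t+1}$. Extend it by the solo execution of $T_{r'}$, which reads $v_{r'}(D_{t+1})$ and commits, and then by $\rho^1$.

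   The tm-read of $T_r$ still returns $1$. By opacity, $T_1$ must be counted as committed, and it has read $0$. Then $T_2$ is not committed, and $T_r$ has not invoked $\mathit{tryC}$. By (∗), $v_{r'}(D_{t+1})=1$. The argument applies to both choices of $r$. ∎

Two RAWs are enough even under opacity, and they make the pair registers unnecessary. A process uses its first RAW to confirm the current log and take ownership of it. It uses the second to extend the log.

**Theorem 9.** *There is an opaque obstruction-free STM built from $N$ unbounded single-writer registers in which every step contention-free transaction performs at most two writes, and hence incurs at most two RAWs.*

The proof is in Appendix A.3. We can now give the RAW complexity for every amount of memory.

**Corollary 10.** *Let $N\ge4$, and consider obstruction-free STMs built from at most $S$ unbounded registers. The least achievable worst-case number of RAWs per transaction is as follows.*

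| Correctness | Transactions counted | $S<N$ | $N\le S<\frac{N(N+1)}2$ | $S\ge\frac{N(N+1)}2$ |
|---|---|---|---|---|
| strict serializability | uncontended | no STM | 2 | 1 |
| strict serializability | step contention-free | no STM | 2 | 1 |
| opacity | uncontended | no STM | 2 | 1 |
| opacity | step contention-free | no STM | 2 | 2 |

**Proof.** Such an STM solves obstruction-free consensus on nonzero values. A process repeats a transaction that reads $X$ and, if it reads $0$, writes its input. When the transaction commits, the process decides the nonzero value read or written. Ellen, Gelashvili and Zhu [8] proved that obstruction-free consensus among $N$ processes needs $N$ registers. This gives the case $S<N$.

At least one RAW is always needed [13]: if $\pi_1$ and $\pi_2$ had none, then $\alpha_1\alpha_2\beta_1\beta_2$ would violate (∗). The remaining claims are Theorems 5, 6, 8 and 9. ∎

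## 6 Cost of a single RAW in DAP STMs

The STMs of Theorem 6 use the same pair registers for all t-objects. DAP rules this out. We use a standard fact (cf. [5]).

**Lemma 11.** *In a DAP STM, let $\pi$ and $\pi'$ be solo executions, from the initial configuration, of transactions of different processes with disjoint data sets. Then no base object is written in both.*

**Proof.** Otherwise, choose contending events $e$ in $\pi$ and $e'$ in $\pi'$ for which the sum of the positions is least. The prefixes that precede $e$ and $e'$ contain no contending pair, so their concatenation is an execution. After it, two disjoint-access transactions are about to perform $e$ and $e'$. ∎

Lemma 11 does not prevent one process from using the same base object for several t-objects. To bound the number of writes, we choose a data set on which such sharing does not help.

**Theorem 12.** *Let $M$ be a strictly serializable obstruction-free DAP STM for $N\ge3$ processes and $L$ t-objects in which every uncontended transaction is cheap.*

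1. *$M$ uses at least $L\binom N2$ base objects.*
2. *For every $m\ge1$ with $m^3N^2\le L$, some uncontended transaction on at most $m$ t-objects writes at least $m(N-1)$ distinct base objects.*

**Proof.** Let $T_{j,X}$ be the transaction of $p_j$ that reads $X$, writes $j$ to $X$ and invokes $\mathit{tryC}$. Let $W(j,X)$ be the set of base objects written in its solo execution from the initial configuration.

(1) For each $X$, Lemma 4 gives $\binom N2$ objects, each of which lies in $W(j,X)$ for two values of $j$. If the same object were obtained for $X$ and for $Y\ne X$, it would lie in $W(j,X)\cap W(k,Y)$ for some $j\neq k$. This contradicts Lemma 11.

(2) We may assume that $|W(j,X)|<m(N-1)$ for all $j$ and $X$, since otherwise we are done. For $j\ge2$ and a base object $b$, let
$$S(j,b)=\{X: b\in W(j,X)\}.$$
Call two distinct t-objects *linked* if both lie in some set $S(j,b)$ of size at most $m$.

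A t-object is linked to at most $(N-1)\cdot m(N-1)\cdot(m-1)<m^2N^2$ others. Since $L\ge m^3N^2$, a greedy choice yields a set $Q$ of $m$ pairwise unlinked t-objects.

Let $T$ be the transaction of $p_1$ that reads every t-object in $Q$, writes $1$ to each and invokes $\mathit{tryC}$. For every $X\in Q$, the family $T,T_{2,X},\dots,T_{N,X}$ is a race on $X$. For $j\ge2$, let $b(j,X)$ be an object of type $\{1,j\}$ in this race. It lies in $W(j,X)$ and is written in the solo execution of $T$.

It remains to show that these $m(N-1)$ objects are distinct. Suppose that $b=b(j,X)=b(k,Y)$ with $(j,X)\ne(k,Y)$.

- If $X=Y$, then $b$ has two different types in one race, which is impossible.
- If $X\ne Y$ and $j\ne k$, then Lemma 11 is violated.
- If $X\ne Y$ and $j=k$, then $X,Y\in S(j,b)$. Since $T$ writes $b$, Lemma 11 gives $S(j,b)\subseteq Q$. So $|S(j,b)|\le m$, and $X$ and $Y$ are linked, contrary to the choice of $Q$. ∎

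The bound on writes is tight up to a factor $1+O(1/N)$. In the matching STM, a transaction passes through the doorways of all its t-objects before performing its single RAW. A process that meets an unfinished transaction determines from the pair registers whether that transaction may have come first on all its t-objects, and records the verdict with CAS.

**Theorem 13.** *There is an opaque obstruction-free DAP STM with wait-free tm-operations in which every uncontended transaction on $m$ t-objects is cheap and performs at most $mN+2$ writes. It uses $N(N+1)/2$ unbounded registers per t-object and three base objects per transaction, one of which also supports CAS.*

The proof is in Appendix B.

## 7 Related work

The RAW/AWAR measure is due to Attiya et al. [3]. Part (1) of Lemma 2 is the decomposition used there and in [13]. Castañeda et al. [7] developed it into a general method for weak memory models. These arguments show that an operation needs some synchronization, whereas we bound the resources needed to do with the minimum amount. Attiya, Hendler and Woelfel [4] trade fences against remote memory references in models that also reorder writes.

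The closest result on STMs is that of Kuznetsov and Ravi [14]. They show that an opaque obstruction-free STM satisfying *read-write DAP* has a read-only transaction with $\Omega(N)$ RAWs or AWARs. Read-write DAP is stronger than the notion used in Section 6. Their bound covers AWARs, which Theorem 8 does not. On the other hand, Theorems 5 and 8 assume no form of DAP and use one t-object, and Theorems 5 and 12 concern uncontended transactions.

Implementations that use only reads and writes in the absence of contention were studied by Luchangco, Moir and Shavit [16], Attiya et al. [2] and Capdevielle et al. [6]. In particular, [2] gives a generic obstruction-free construction with linear space, and [8] shows that consensus needs exactly $N$ registers. Our results show that allowing only one RAW makes the space quadratic.

The layout with one register per process and one per pair comes from Herlihy's analysis of atomic multiple assignment [11], as does the argument of Lemma 4. Each pair register acts like the turn variable of Peterson's lock [17]. What we add is that the layout is both forced and sufficient for ordinary, non-atomic writes followed by one fence.

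The induction in Theorem 8 uses the commute-or-overwrite analysis of Loui and Abu-Amara [15]. Our algorithms use double collects [1]. The two-RAW algorithm follows the two-phase structure of shared-memory Paxos [9], and the status word in Appendix B comes from DSTM [12].

## 8 Concluding remarks

An obstruction-free STM can match the single RAW of a lock-based one in uncontended transactions, but only with quadratic space and linearly many writes. A second RAW removes both costs. The number of fences alone is therefore a poor guide to the cost of such an STM.

Several questions remain. Our upper bounds store logs, records and counters in unbounded registers. Can the exact bounds be met with bounded registers when the t-objects have finite domains? The STM of Theorem 13 uses three fresh base objects per transaction, so it does not settle the space complexity of DAP STMs. Do $O(LN^2)$ base objects suffice? Finally, Theorem 8 uses two observers, and we do not know whether it holds for three processes.

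## A Read/write implementations

### A.1 From a log to an STM

A *log* is a sequence of distinct requests. We write $\ell\sqsubseteq\ell'$, and say that $\ell'$ *extends* $\ell$, if $\ell$ is a prefix of $\ell'$. The log $\ell\circ c$ is $\ell$ if $c=\bot$ or $c$ occurs in $\ell$. Otherwise it is $\ell$ followed by $c$.

A *log object* has two operations. Operation $\mathit{get}()$ returns the current log. Operation $\mathit{append}(c)$ adds a new request $c$ and returns the log up to $c$. Our implementations of $\mathit{append}(c)$ may return a longer log, and the caller ignores the part after $c$.

**Lemma 14.** *Suppose that a log $\mathit{lead}(C)$ is associated with every configuration $C$. Suppose also that, whenever a call returns a log $\ell$,*

- *(a) $\ell$ contains only requests already submitted, including the caller's request if there is one;*
- *(b) $\mathit{lead}(C)\sqsubseteq\ell$ for some configuration $C$ during the call;*
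- *(c) $\ell\sqsubseteq\mathit{lead}(C')$ for every configuration $C'$ from the response on.*

*Then the implementation is linearizable.*

**Proof.** By (c), the logs returned in an execution are totally ordered by $\sqsubseteq$. Let $G$ denote, at each moment, the longest log returned so far. Just before a response that lengthens $G$, linearize the appends of the new requests in log order. By (a), each of these points lies within its call.

Consider a $\mathit{get}$ that returns $\ell$. By (b) and (c), $G\sqsubseteq\ell$ at its invocation. At its response, $\ell\sqsubseteq G$. So at some point within the call, the linearized appends form exactly $\ell$. Linearize the $\mathit{get}$ there. ∎

The *request* of a transaction contains its identifier, its writes and, for each t-object it read, the identifier of the transaction whose value it obtained. A log is *replayed* from left to right, starting with $T_0$. A request *succeeds* if every writer it names is still the last successful writer of the corresponding t-object. Only successful requests have their writes applied.

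The STM works as follows.

- The first tm-read of a transaction calls $\mathit{get}$. All its tm-reads are answered from the replay of the returned log.
- A tm-write is buffered locally, and $\mathit{tryA}$ returns at once.
- A read-only transaction commits at once. An updating transaction appends its request and commits if and only if the request succeeds.

**Lemma 15.** *With a linearizable log, this STM is opaque.*

**Proof.** Linearize a first tm-read at its $\mathit{get}$, an updating $\mathit{tryC}$ at its $\mathit{append}$, and every other completed tm-operation at its invocation. Complete each pending $\mathit{tryC}$ whose append is linearized, and drop the other pending operations. Serialize each committed updating transaction at its $\mathit{tryC}$, and every other transaction at its first operation. This order respects real-time precedence.

All reads of a transaction are correct at its $\mathit{get}$. If its request succeeds, no successful write to its read set lies between its $\mathit{get}$ and its $\mathit{append}$. Hence the order is legal. For the same reason, a committed writer of $X$ linearized after $\mathit{read}_k(X)$ is serialized after $T_k$. ∎

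### A.2 A log with a single RAW

A *collect* reads the entries of an array one by one.

```
Algorithm 1: code for p_i

Shared: A[j] = (epoch, log, closed), for each process p_j;
          initially A[1] = (1, empty, true), A[j] = (0, empty, true) for j > 1
        B{j,k} in {j,k}, for each pair of processes; initially arbitrary

scan():
  repeat
    a := collect(A)
    e := the largest epoch in a
    P := {j : a[j].epoch = e};  K := {j in P : a[j].closed}
    if K is empty then λ := min P
    else
      λ := min K
      for each other j in K, in increasing order:
        if B{λ,j} = λ then λ := j
  until collect(A) = a
  return (e, a[λ].log, |P| = |K| = 1)

append(c):
  loop
    (e, ℓ, _) := scan();  ℓ := ℓ ∘ c
    A[i] := (e+1, ℓ, false)
    for each j ≠ i: B{i,j} := i
    A[i] := (e+1, ℓ, true)
    if A[j].epoch ≤ e for all j ≠ i then return ℓ

get():
  (_, ℓ, settled) := scan()
  if settled then return ℓ else return append(⊥)
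```

Each iteration of $\mathit{append}$ increases the epoch of its process, so no value recurs in $A[j]$. Therefore, when a scan returns, $A$ equaled $a$ throughout the interval between its last two collects. The pair registers that the scan read did not change in this interval, because a process whose entry is closed does not write them. So the scan returns what it would return if run alone from one configuration in that interval.

For a configuration $C$, define its *top epoch*, its *leader* and $\mathit{lead}(C)$ as the values $e$, $\lambda$ and $a[\lambda].\mathit{log}$ computed by a scan run alone from $C$. Call $C$ *settled* if exactly one entry has the top epoch and that entry is closed.

**Lemma 16.** *Suppose that an execution contains a settled configuration $C$ with top epoch $e$. Then $\mathit{lead}(C)\sqsubseteq\mathit{lead}(C')$ for every configuration $C'$ of the execution whose top epoch is at least $e$.*

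**Proof.** Let $i$ be the leader of $C$, and let $\ell=\mathit{lead}(C)$. A process uses only one log in each epoch. We proceed by induction on the top epoch $e'$ of $C'$.

Let $e'=e$. If $C'$ is not later than $C$, then only $A[i]$ can have epoch $e$ in $C'$, so $\mathit{lead}(C')=\ell$.

Suppose that $C'$ is later than $C$. Then $p_i$ has written nothing since $C$, because its next write would raise the top epoch. Let $A[j]$, $j\ne i$, be closed with epoch $e$ in $C'$. Process $p_j$ first wrote epoch $e$ after $C$, and it wrote $B\{i,j\}$ after that. Hence $B\{i,j\}=j$ in $C'$. So the loop in the scan selects $i$ when it reaches $i$, and never replaces it. Again $\mathit{lead}(C')=\ell$.

Now let $e'>e$. The log of any entry with epoch $e'$ extends $\mathit{lead}(C'')$ for a configuration $C''$ with top epoch $e'-1$. By induction, it extends $\ell$. ∎

**Proof of Theorem 6.** Algorithm 1 uses $N+\binom N2$ registers. If an iteration of $\mathit{append}$ returns $\ell$, then the configuration just after its last write is settled and has lead $\ell$, since epochs never decrease. A $\mathit{get}$ that returns directly also returns the lead of a settled configuration. Lemma 16 thus gives condition (c) of Lemma 14. Conditions (a) and (b) are immediate, so the log is linearizable.

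An iteration of $\mathit{append}$ that runs alone returns. It consists of reads, then $N+1$ writes, then reads. In particular, every call terminates when its process runs alone.

Every configuration with no pending call is settled. Indeed, all entries are then closed. Each entry with a positive epoch was the only one with the top epoch when it was closed, or initially. So no two entries have the same positive epoch.

(1) Use the STM of Lemma 15. In a step contention-free transaction, $\mathit{get}$ performs at most one iteration and leaves a configuration whose lead is the returned log. The request of the transaction, if any, is placed directly after this log in one more iteration, and so it succeeds. A request with no reads always succeeds. The transaction is therefore not forcefully aborted, and it incurs at most two RAWs.

An uncontended transaction starts in a settled configuration, so its $\mathit{get}$ only reads. It is therefore cheap and performs at most $N+1$ writes.

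(2) Modify the STM in two ways. The first tm-read takes its log from $\mathit{scan}$, whether or not the configuration is settled. Every $\mathit{tryC}$, even a read-only one, appends a request and commits if and only if it succeeds.

The log order of the successful requests is legal by the definition of success, and it respects real-time precedence by linearizability. In a step contention-free transaction, the scan of the first tm-read and the scan in $\mathit{append}$ see the same memory state, so the request succeeds. The only writes are those of one iteration. ∎

### A.3 A log with two RAWs

Keys are compared lexicographically.

```
Algorithm 2: code for p_i

Shared: A[j] = (count, key, log), initially (0, (-1,0,j), empty)

append(c):
  loop
    repeat a := collect(A) until collect(A) = a
    s := the sum of the counts in a
    λ := the index with the largest key in a
    f := 1 if λ = i, else 0
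    ℓ := a[λ].log ∘ c
    A[i] := (a[i].count + 1, (s,f,i), ℓ)
    if A[j] = a[j] for all j ≠ i, and (c = ⊥ or f = 1), then return ℓ

get(): return append(⊥)
```

**Proof of Theorem 9.** Let $\mathit{lead}(C)$ be the log with the largest key in $C$. Let the *size* of $C$ be the sum of its counts, which is the number of writes so far. Within one execution, the size determines the memory state. No value recurs in a register, so a successful double collect returns an actual memory state. The first components of the successive keys of a process strictly increase.

Conditions (a) and (b) of Lemma 14 are immediate. For (c), consider an iteration of $p_i$ that returns $\ell$ and has key $(s,f,i)$. Its final check shows that its write was write number $s+1$. We prove by induction on $s'>s$ that the lead of a configuration of size $s'$ extends $\ell$.

The largest key in such a configuration is at least $(s,f,i)$. Its first component $s''$ thus satisfies $s\le s''<s'$, and its log extends the lead at size $s''$.

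- If $s''>s$, the induction hypothesis applies.
- If $s''=s$ and $c=\bot$, then the lead at size $s$ is $\ell$ itself.
- If $s''=s$ and $f=1$, then the largest key has the form $(s,1,j)$. Only $p_i$ can write such a key, and it does so once. So the log of that entry is $\ell$.

Hence the log is linearizable, and the STM of Lemma 15 is opaque.

An iteration that runs alone finds the other entries unchanged and gives its process the largest key. So a $\mathit{get}$ that runs alone takes one iteration. An $\mathit{append}$ that runs alone takes at most two, and only one if it directly follows such a $\mathit{get}$. In that case its request directly follows the log returned by the $\mathit{get}$, and so it succeeds. A request with no reads always succeeds. Thus the STM is obstruction-free, and a step contention-free transaction performs at most two writes. ∎

## B A DAP implementation with a single RAW

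The *record* of a transaction $T$ is an immutable value that names $T$ and its process. For each $X\in\mathit{Dset}(T)$, it contains a version $\mathit{ver}_X(T)$ and values $\mathit{old}_X(T)$ and $\mathit{new}_X(T)$. The new value is the one that $T$ writes to $X$, or the old value if $T$ only reads $X$. We identify transactions with their records. For every $X$, we set $\mathit{ver}_X(T_0)=-1$ and $\mathit{new}_X(T_0)=0$.

A transaction is *decided* once its status is committed or aborted. Its *outcome* on $X$ is then $(\mathit{ver}_X+1,\mathit{new}_X)$ or $(\mathit{ver}_X,\mathit{old}_X)$, respectively. We write $\mathit{out}_X$ for the first component of the outcome. Tm-writes and $\mathit{tryA}$ are local.

```
Algorithm 3: transaction T executed by p_i

Shared, for each t-object X:
  A_X[j], for each process p_j; initially T_0
  B_X{j,k} in {j,k}, for each pair of processes; initially arbitrary
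Shared, for each transaction U:
  closed_U, probed_U; initially false
  status_U; initially live (committed for T_0)

read(X):
  if open(X) then return old_X(T) else return abort

tryC():
  if Wset(T) is empty then return commit
  for each X in Wset(T) \ Rset(T): if not open(X) then return abort
  for each X in Dset(T): A_X[i] := T                  // publish
  for each X in Dset(T) and j ≠ i: B_X{i,j} := i
  closed_T := true
  if not probed_T and valid() then                    // fast test
    status_T := committed;  return commit
  resolve(T)
  if status_T = committed then return commit else return abort

open(X):
  view_X := collect(A_X)
  for each V in view_X: resolve(V)
  (ver_X(T), old_X(T)) := an outcome on X of largest version in view_X
  return valid()

valid():
  return whether A_Y[j] = view_Y[j] for all opened Y and all j ≠ i

probe(U):
  if status_U = live then
    probed_U := true
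    if not closed_U then CAS(status_U, live, aborted)

resolve(V):                                           // V belongs to p_k
  probe(V);  if status_V ≠ live then return
  d := committed
  for each X in Dset(V) and j ≠ k:
    U := A_X[j]
    if ver_X(U) > ver_X(V) then d := aborted
    if ver_X(U) = ver_X(V) then
      probe(U);  b := B_X{k,j};  s := status_U        // in this order
      if s = committed or (s = live and b ≠ j) then d := aborted
  CAS(status_V, live, d)
```

### B.1 Proof of opacity

Unless we say otherwise, "live", "committed" and "aborted" refer to statuses. A transaction that is still live after a call of $\mathit{probe}$ on it is closed. In particular, the loop of $\mathit{resolve}(V)$ starts only after $V$ is closed.

Call an execution *regular* if the plain write that follows a fast test never overwrites the status aborted. Lemma 18 shows that all executions are regular. In a regular execution, decisions are final and the following facts hold.

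**(F1)** A process does not complete a published transaction until that transaction is decided.

**(F2)** Let $V$ be published in $A_X[j]$. If $V'$ is a later record in $A_X[j]$, then $\mathit{ver}_X(V')\ge\mathit{out}_X(V)$. If the view of $T$ contains $V$ or a later record of $A_X[j]$, then $V$ is decided when $T$ chooses its version, and $\mathit{ver}_X(T)\ge\mathit{out}_X(V)$.

**(F3)** When $T$ chooses $\mathit{ver}_X(T)=e$, each of $-1,0,\dots,e-1$ is the version on $X$ of an already committed transaction. One such transaction with version $e-1$ has new value $\mathit{old}_X(T)$.

Fact (F1) is immediate from the code. Fact (F2) holds because a transaction chooses the largest outcome in a view that includes the previous record of its own process. Fact (F3) follows by induction on the order in which versions are chosen: the chosen outcome belongs either to a committed transaction with version $e-1$, or to an aborted one with the same version and old value as $T$.

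**Lemma 17.** *In a regular execution, let transactions $T$ and $U$ of distinct processes $p_i$ and $p_j$ have the same version $e$ on $X$. Suppose that $T$ writes $B_X\{i,j\}$ before $U$ does. If $U$ becomes committed, then $T$ was aborted earlier.*

**Proof.** Transaction $U$ is committed through its fast test or through a loop of $\mathit{resolve}(U)$ that leaves $d$ equal to committed. Either one reads $A_X[i]$ after $U$ is closed, and hence after $T$ is published. It finds $T$ or a later record.

If the fast test passes, this record is in the view of $U$. By (F2), $T$ is decided and $\mathit{out}_X(T)\le e$. So $T$ is aborted.

If the loop finds a later record $T'$, then $T$ is decided by (F1). Since $d$ is not changed, $\mathit{out}_X(T)\le\mathit{ver}_X(T')\le e$. So $T$ is aborted.

If the loop finds $T$, the status $s$ that it reads is not committed. If $s$ were live, then by (F1) $p_i$ would not have written $B_X\{i,j\}$ again before the loop read it. The loop would have read $j$ rather than $i$, and set $d$ to aborted. So $s$ is aborted. ∎

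Consequently, *in a regular execution at most one committed transaction has a given version on $X$*. For transactions of different processes this follows from Lemma 17, and for transactions of the same process from (F2).

**Lemma 18.** *Every execution is regular.*

**Proof.** Otherwise, consider the regular prefix that ends just before the first offending write, by a transaction $T$ of $p_i$. In this prefix, $T$ has passed its fast test and is aborted.

Transaction $T$ read $\mathit{probed}_T$ as false after closing. So every process that sets $\mathit{probed}_T$ subsequently finds $T$ closed, and $T$ was not aborted inside $\mathit{probe}$. It was therefore aborted by the final CAS of some call of $\mathit{resolve}(T)$. Throughout the loop of this call, $T$ was closed and live. Let the loop set $d$ to aborted on the record $U$ read from $A_X[j]$, and let $e=\mathit{ver}_X(T)$.

We claim that no transaction $V$ with version $e$ on $X$ is committed before that CAS. Such a $V$ would differ from $T$. There are two cases.

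1. $V$ belongs to $p_i$, or was published in $A_X$ before the fast test of $T$ read the corresponding entry. Then the view of $T$ contains $V$ or a later record of that entry, and (F2) gives $e\ge e+1$.
2. $V$ was published after that read. Then it wrote the pair register of $X$ that it shares with $p_i$ after $T$ did. By Lemma 17, $T$ was aborted before $V$ committed, although $T$ is live until the CAS.

Both cases are contradictory, which proves the claim.

By the claim and (F3), $\mathit{ver}_X(U)\le e$. Since $d$ was changed, $\mathit{ver}_X(U)=e$, and by the claim $s$ is not committed. So $s$ is live and $b\neq j$.

All records in the view of $T$ were decided before $T$ closed, so $U$ is not among them. Hence $U$ was published after the fast test of $T$ read $A_X[j]$. Since $U$ was still live after $\mathit{probe}(U)$, it was closed. So it wrote $B_X\{i,j\}$ after $T$ did and before $b$ was read. By (F1), $p_i$ had not written that register again. Thus $b=j$, a contradiction. ∎

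**Lemma 19.** *Algorithm 3 is opaque.*

**Proof.** Let the *current state* of $X$ be the outcome of the last transaction that was committed among those published in $A_X$, including $T_0$. By (F3) and the uniqueness of versions, these transactions commit in the order of their versions $-1,0,1,\dots$. Moreover, just before such a transaction $T\ne T_0$ commits, the current state of $X$ is $(\mathit{ver}_X(T),\mathit{old}_X(T))$.

Consider a successful call of $\mathit{open}$ by $T$, and let $t$ be the moment at which its validation starts. Records do not recur, so at $t$ we have $A_Y=\mathit{view}_Y$ for every opened $Y$. By (F2), no transaction committed by time $t$ has $\mathit{out}_Y>\mathit{ver}_Y(T)$. Together with (F3), this shows that the current state of every opened $Y$ at $t$ is $(\mathit{ver}_Y(T),\mathit{old}_Y(T))$.

Linearize each successful tm-read at its moment $t$. Linearize the $\mathit{tryC}$ of a committed updating transaction when its status becomes committed, which by (F1) happens within the operation. Linearize the other completed operations at their invocations, and drop the other pending ones.

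Serialize each committed updating transaction at its $\mathit{tryC}$. Serialize every other transaction at its last successful tm-read, or at its first operation if it has no such read. This order respects real-time precedence. It is legal, because at the serialization point of a transaction every t-object that it read has the version and value that it read.

Versions only increase, and every committed writer of $X$ increases the version of $X$. So no such writer lies between a read of $X$ and the serialization point of the reader. This gives the deferred-update order. ∎

### B.2 Progress, cost and disjoint-access parallelism

**Proof of Theorem 13.** Opacity is Lemma 19. The code has no unbounded loop and no recursion, so the tm-operations are wait-free.

In a step contention-free transaction $T$, every validation succeeds. Nobody probes $T$, since no other process takes a step and $T$ opens its t-objects before publishing its record. So $T$ is not forcefully aborted, and the STM is obstruction-free.

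If $T$ is uncontended, then by (F1) all records that it meets are decided, so its calls of $\mathit{resolve}$ only read. A read-only $T$ writes nothing. An updating $T$ on $m$ t-objects performs reads, then $m+m(N-1)+1$ writes, then the reads of the fast test, and then one write. It is therefore cheap and performs $mN+2$ writes.

It remains to prove DAP. Call $X$ *near* $T$ if $X\in\mathit{Dset}(T)$, or if $X\in\mathit{Dset}(V)$ for a transaction $V$ that is in one of the views of $T$ and that $T$ has seen live. Such a $V$ overlaps $T$ by (F1), and it shares a t-object with $T$. So every t-object near $T$ is connected to $\mathit{Dset}(T)$ in the conflict graph of any interval that contains $T$.

A transaction accesses $A_X$ or $B_X$ only if $X$ is near it. Hence two transactions that contend on one of these registers are not disjoint-access.

A transaction $T$ accesses one of the three base objects of a transaction $U$ only if $\mathit{Dset}(U)$ contains a t-object near $T$. It applies a write or a CAS to such an object only if $U=T$ or it has seen $U$ live. So if $T$ and $T'$ contend on a base object of $U$, then $U$ overlaps one of them, and $\mathit{Dset}(U)$ connects a t-object near $T$ to a t-object near $T'$. Again, $T$ and $T'$ are not disjoint-access. ∎
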